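# Emergence of a Unique Threshold Equilibrium in Online Content Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who cannot observe the quality of a content often judge it by its viewcount. Altman, De Pellegrini, El-Azouzi, Miorandi and Jimenez modeled this as a game among a continuum of users. For exponential push dynamics and a large pull rate, they stated sufficient conditions for symmetric threshold equilibria. We determine all Wardrop equilibria in threshold strategies, for every pull rate and every smooth, strictly saturating push dynamics. They are all symmetric and form an explicit interval. We then allow arbitrary policies, and find that non-threshold equilibria can appear. Finally, we let users read the viewcount with a small, bounded, log-concave error. For every prior belief outside an explicit closed interval, the game then has exactly one equilibrium among all policies. It is of threshold type, and its limit as the error vanishes does not depend on the error law. For beliefs in the interior of that interval, uniqueness fails.

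**Index Terms:** User-generated content, Video popularity, Wardrop equilibria, Threshold policies, Global games.

## I. Introduction

Platforms for user-generated content display the number of views that each item has received. This counter records past demand, and it also creates new demand, since visitors take it as evidence of quality. The evidence is hard to interpret, because many of the views come from visitors who knew nothing but the counter.

Altman et al. [1] described this feedback as a game, and asked whether the threshold behavior studied in social science [2] can result from rational choice. In their model a provider pushes a content to a basin of $N$ users, at a rate $\lambda_{ps}$ that is larger for a good content ($G$) than for a bad one ($B$). Uninformed pull users arrive at rate $\lambda_{pu}$ and access the content if its viewcount exceeds a threshold of their choice. The main result [1, Thm. 2] lists sufficient conditions for symmetric equilibria when the push is exponential and $\lambda_{ps}(G)N\le\lambda_{pu}$.

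That result does not identify the full set of equilibria, and it does not select among them. Also, since thresholds are the only strategies allowed, it does not say whether users who are free to act otherwise would adopt one.

*Novel contribution:* we address these three points for any smooth push dynamics whose rate strictly decreases as the basin fills up.

- Theorem 1 gives all equilibria of the threshold game. It assumes neither symmetry nor a bound on $\lambda_{pu}$. In the exponential case it replaces the Lambert function conditions of [1] by an elementary formula, and corrects one of them.
- Theorem 2 shows that, apart from one boundary value of the belief, non-threshold equilibria exist exactly when the threshold equilibrium is not unique.
- Theorem 3 concerns a viewcount read with small, bounded, log-concave noise. It gives explicit numbers $r_1<r_2$ such that, if the prior odds of a good content lie outside $[r_1,r_2]$, the equilibrium is unique among all policies and is a threshold. For odds in $[r_1,r_2)$ it is not unique.

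Sec. II sets up the model. Sec. III solves the threshold game, Sec. IV treats arbitrary policies, and Sec. V introduces noise. Sec. VI discusses related work and Sec. VII concludes.

## II. System Model

A content has quality $\theta\in\{G,B\}$ and lifetime $\tau>0$. Its viewcount is $X=X_{ps}+X_{pu}$, where both terms start at zero and

$$\dot X_{ps}=\lambda_\theta\,h(X_{ps}),\qquad \dot X_{pu}=\lambda_{pu}\,q(X).$$

Here $\lambda_\theta=\lambda_{ps}(\theta)$, with $\lambda_G>\lambda_B>0$, and $\lambda_{pu}>0$. The measurable *profile* $q(x)\in[0,1]$ is the fraction of pull users who access the content at viewcount $x$.

Let $p_\theta=X_{ps}(\tau,\theta)$. Throughout, the push is *strictly saturating*: $h$ is $C^1$, with $h>0$ and $h'<0$, on $[0,p_G]$. In particular $p_B<p_G$. The exponential case of [1] is $h(z)=N-z$. The choice $h(z)=(N-z)^a$ with $a>1$ gives push rates that decay as a power of time.

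Values of $h$ beyond $p_G$ do not affect the game. We redefine them so that, on $[0,\infty)$, $h'$ is continuous, negative and bounded, and $\inf h>0$. Put $\ell=-h'/h>0$. We choose the time unit so that $\lambda_{pu}=1$, and restore $\lambda_{pu}$ in the final formulas. The letters $c,C$ denote positive constants that may change from line to line.

We use the viewcount as the independent variable. The number $z_\theta(x)$ of push views among the first $x$ views is the unique absolutely continuous solution of

$$z_\theta'=\frac{w_\theta}{v_\theta},\quad z_\theta(0)=0,\qquad\text{where } w_\theta=\lambda_\theta h(z_\theta),\quad v_\theta=w_\theta+q. \tag{1}$$

Viewcount $x$ is reached at time $t_x(\theta)=\int_0^x dy/v_\theta(y)$. The final viewcount is $x_\theta=X(\tau,\theta)$, denoted $\beta_{\tau,\theta}$ in [1].

### Game model

*Players:* the pull users. They share a belief $(\pi_G,\pi_B)$ with positive entries, and a single user does not affect $q$. Put $r=\pi_G/\pi_B$ and $\kappa=\lambda_G/\lambda_B$.

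*Strategies:* a *policy* is a measurable function $\sigma$, where $\sigma(x)\in[0,1]$ is the probability of access upon reading $x$. The *threshold* $\beta$ is the policy $\mathbf 1_{[\beta,\infty)}$.

*Utilities:* access to a good content is worth $1$ and access to a bad one costs $1$. With a uniform arrival time, the utility is proportional to

$$\pi_G\int_0^\tau\sigma(X(t,G))\,dt-\pi_B\int_0^\tau\sigma(X(t,B))\,dt=\int\sigma g\,dx,$$

where

$$g=\frac{\pi_G\mathbf 1_{[0,x_G)}}{v_G}-\frac{\pi_B\mathbf 1_{[0,x_B)}}{v_B}.$$

For a threshold this equals $U(\beta)=\pi_G(\tau-t_\beta(G))^+-\pi_B(\tau-t_\beta(B))^+$, the utility of [1].

The gain $g(x)$ depends on the entire profile below $x$. We compare it with the local quantities

$$\Gamma(z,u)=\frac{\pi_G}{\lambda_Gh(z)+u}-\frac{\pi_B}{\lambda_Bh(z)+u},\qquad L(z)=\int_0^1\Gamma(z,u)\,du.$$

**Lemma 1.** *For every profile the following hold.*

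*(a) $c\le z_\theta'\le1$, with $c$ independent of $q$, and $z_\theta(x_\theta)=p_\theta\le x_\theta$. If $q=0$ a.e. on $[0,x]$, then $z_\theta(x)=x$.*

*(b) $g(x)\ge\Gamma(z_B(x),q(x))$ for $0\le x<x_G$.*

*(c) $x_G-x_B\ge p_G-p_B$ if $q$ is nondecreasing, or if $r\ge1$ and $\int(1-q)g\le0$.*

*Proof.* Part (a) follows from (1). The right side of the equation in (1) is Lipschitz in $z_\theta$ and nondecreasing in $\lambda_\theta$, so $z_G\ge z_B$. Hence $w_G\le\lambda_Gh(z_B)$, which gives (b).

For (c), first let $q$ be nondecreasing. Since $v_G>v_B$ near $0$, the good content is initially ahead. As long as it is ahead, it collects pull views at least as fast, so its lead is at least $X_{ps}(t,G)-X_{ps}(t,B)>0$. It is therefore never caught, and the bound follows.

In the second case put $T_\theta=\int_0^\tau(1-q(X(t,\theta)))\,dt$. Then $x_\theta=p_\theta+\tau-T_\theta$. Also $\pi_GT_G-\pi_BT_B=\int(1-q)g\le0$, so $T_G\le T_B$. ∎

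The condition $\int(1-q)g\le0$ says that always accessing is not a profitable deviation. It thus holds in every equilibrium considered below.

**Lemma 2.** *Let $R(z,u)=\dfrac{\lambda_Gh(z)+u}{\lambda_Bh(z)+u}$ and $\Psi=\partial_u(u\Gamma)$.*

*(a) We have $1<R\le\kappa=R(z,0)$. The function $R$ strictly decreases in $u$, and also in $z$ if $u>0$. The functions $\Gamma$, $\partial_u\Gamma$ and $\Psi$ have the signs of $r-R$, $R^2-r$ and $r\kappa-R^2$, respectively.*

*(b) If $\Gamma\le0$, then $\partial_u\Gamma>0$. If $\Gamma\ge0$ and $u>0$, then $\Psi>0$.*

*(c) $L'(z)=\ell(z)\Gamma(z,1)$. If $L(z)\ge0$, then $\Gamma(z,1)>0$. If $L(z)\le0$, then $\Gamma(z,0)<0$.*

*Proof.* Part (a) is a direct computation, and it implies (b). For (c), differentiate

$$L(z)=\pi_G\log\Big(1+\frac1{\lambda_Gh(z)}\Big)-\pi_B\log\Big(1+\frac1{\lambda_Bh(z)}\Big),$$

and note that $r-R(z,u)$ strictly increases in $u$. ∎

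Thus each of $\Gamma(\cdot,1)$ and $L$ has at most one zero, where it passes from negative to positive. Define

$$\alpha_-=\min\{z\in[0,p_B]:\Gamma(z,1)\ge0\},\qquad \alpha_*=\min\{z\in[0,p_B]:L(z)\ge0\},$$

with $\min\emptyset=p_B$. Then $\alpha_-\le\alpha_*\le p_B$.

## III. Plain Viewcount

In this section users choose thresholds in $[0,\infty)$, possibly different ones, and $q$ is the distribution function of their choices. A *Wardrop equilibrium* is a distribution concentrated on the maximizers of $U(\beta)=\int_\beta^\infty g$.

### A. General case

**Lemma 3.** *Let $\alpha$ be the smallest point in the support of the distribution. If $\Gamma(\alpha,q(\alpha))\ge0$, then $g>0$ on $(\alpha,x_G)$.*

*Proof.* For $x>\alpha$ we have $z_B(x)>\alpha$, $q(x)>0$ and $q(x)\ge q(\alpha)$. Hence

$$R(z_B(x),q(x))<R(\alpha,q(x))\le R(\alpha,q(\alpha))\le r,$$

and Lemma 1(b) applies. ∎

**Theorem 1.** *For every strictly saturating push and every $\lambda_{pu}>0$, all Wardrop equilibria of the threshold game are symmetric. The set of equilibrium thresholds is*

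*i. $\{0\}$ if $r>\kappa$;*

*ii. $[\alpha_-,p_B]$ if $r\le\kappa$.*

*Each of these is also a best response among all policies.*

*Proof.* Take an equilibrium and let $\alpha$ be as in Lemma 3. By continuity of $U$, $\alpha$ is a best response. Lemma 1(c) gives $x_B<x_G$. So $U$ strictly decreases on $[x_B,x_G]$ and vanishes afterwards, and all best responses lie in $[0,x_B]$.

If $\alpha\ge p_B$, then $x_B=p_B$, and all users play $p_B$.

If $\alpha<p_B$, the right derivative of $U$ at $\alpha$ is $-\Gamma(\alpha,q(\alpha))$, and it must be nonpositive. By Lemma 3 no larger threshold is a best response. So all users play $\alpha$, whence $\Gamma(\alpha,1)\ge0$ and $\alpha\ge\alpha_-$.

In both cases $g(x)=\Gamma(x,0)$ on $[0,\alpha)$, which has the sign of $r-\kappa$. So $\alpha>0$ requires $r\le\kappa$.

Conversely, let all users play one of the listed thresholds $\alpha$. Then $g\le0$ on $[0,\alpha)$. Also $g\ge0$ on $(\alpha,\infty)$: for $\alpha<p_B$ this is Lemma 3, and for $\alpha=p_B$ it holds because $x_B=p_B$. Hence $\alpha$ maximizes $\int\sigma g$ over all policies. ∎

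*Remark 1.* Symmetry can fail without saturation. Let $h\equiv1$, and suppose $\Gamma(\cdot,D)=0$ for some $D\in(0,1)$. Let a fraction $D$ of the users play $\alpha$ and the rest play $\alpha'\in(\alpha,p_B]$. Then $g$ is negative on $[0,\alpha)$, zero on $(\alpha,\alpha')$ and nonnegative above, so this is an equilibrium.

### B. Exponential case

For $h(z)=N-z$, the inequality $R(z,1)\le r$ is linear in $z$. Solving it gives the following.

**Corollary 1.** *In the exponential case $p_B=N(1-e^{-\lambda_B\tau})$. For $r<\kappa$, $\alpha_-$ is the point of $[0,p_B]$ closest to*

$$N-\frac{\lambda_{pu}(r-1)}{\lambda_G-r\lambda_B}.$$

*The threshold game has a continuum of equilibria if*

$$\frac{\lambda_{pu}+\lambda_GNe^{-\lambda_B\tau}}{\lambda_{pu}+\lambda_BNe^{-\lambda_B\tau}}<r\le\kappa,$$

*and exactly one otherwise.*

The hypothesis $\lambda_GN\le\lambda_{pu}$ of [1, Thm. 2] is therefore not needed. The corollary also corrects item ii.a of that theorem. As printed, the item makes every threshold in $(0,\beta_{\tau,B}]$ an equilibrium when $r>1$ is close to $1$, whereas only $p_B$ is then an equilibrium.

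The continuum has a simple cause. A good content passes quickly through each viewcount, so it is less likely to be seen there. Pull users add the same speed to both qualities, which weakens this bad news. Between $\alpha_-$ and $p_B$, both access and abstention are self-confirming.

## IV. Users with Arbitrary Policies

When all policies are allowed, a profile $q$ is an equilibrium if $q=1$ a.e. on $\{g>0\}$ and $q=0$ a.e. on $\{g<0\}$. From here on, we identify policies that differ only on null sets or on readings that never occur.

**Theorem 2.** *Let $r\ne\kappa$.*

*i. If Theorem 1 gives a single threshold, it is the only equilibrium among all policies.*

*ii. Otherwise, for each $\alpha\in(\alpha_-,p_B)$ there is $\delta>0$ such that the indicator of $S\cup[\alpha+\delta,\infty)$ is an equilibrium for every measurable $S\subset[\alpha,\alpha+\delta]$.*

*Proof.* i. If $r>\kappa$, Lemma 1 gives $g>0$ on $[0,x_G)$ and $x_B<x_G$, so everybody always accesses.

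If $\alpha_-=p_B$, let $\alpha=\operatorname{ess\,inf}\{q>0\}$. If we had $\alpha<p_B$, then $\Gamma(\alpha,\cdot)<0$ on $[0,1]$. So $g<0$ just to the right of $\alpha$, which is impossible. Hence $q=0$ below $p_B$. Then $x_B=p_B$, and $q=1$ on $(p_B,x_G)$.

ii. Here $1<r<\kappa$ and $\Gamma(\alpha,0)<0<\Gamma(\alpha,1)$. On $[0,\alpha)$ we have $g<0$. On $[\alpha,\alpha+\delta]$ we have $g=\Gamma(\alpha,q)+O(\delta)$ uniformly in $S$, which has the required sign for small $\delta$. On $(\alpha+\delta,x_G)$, Lemma 1(b) gives $g>0$. Finally $\int(1-q)g\le0$, so $x_B<x_G$, and $g=0$ beyond $x_G$. ∎

So rational behavior alone does not force thresholds. However, the equilibria in ii. rely on all users reading the counter in exactly the same way.

## V. Users with a Noisy Viewcount

Each pull user now reads $X-\varepsilon Z$, with errors $Z$ independent across users. The density $k$ of $Z$ is positive and log-concave on $(-1,1)$ and zero elsewhere. It need not be symmetric. Let $K$ be its distribution function, and $k_\varepsilon(x)=k(x/\varepsilon)/\varepsilon$.

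We use the following standard facts [3], [4]. The density $k$ is bounded, unimodal, and locally Lipschitz on $(-1,1)$. The hazard rate $k/(1-K)$ is nondecreasing there. Convolutions of log-concave densities are log-concave. Finally,

$$k(x-s)k(x'-s')\ge k(x-s')k(x'-s)\qquad(x\le x',\ s\le s'). \tag{2}$$

These give a single crossing property.

**(SC)** *Let $\psi$ be bounded, nonpositive to the left of $p$ and nonnegative to its right. If $|x-p|<1$ and $(\psi*k)(x)=0$, then $\psi*k\le0$ to the left of $x$ and $\psi*k\ge0$ to its right.*

Indeed,

$$k(x-p)(\psi*k)(x')=\int\psi(s)\,[k(x-p)k(x'-s)-k(x'-p)k(x-s)]\,ds,$$

and by (2) the integrand is zero or has the sign of $x'-x$.

Let $\sigma$ be the average policy of the population. The profile is $q=\sigma*k_\varepsilon$, which is Lipschitz. A user who plays $\tilde\sigma$ obtains $\int\tilde\sigma\Delta$, where

$$\Delta(s)=\int k_\varepsilon(x-s)g(x)\,dx$$

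is continuous. So $\sigma$ is an *equilibrium* if $\sigma=1$ a.e. on $\{\Delta>0\}$ and $\sigma=0$ a.e. on $\{\Delta<0\}$.

Readings below $-\varepsilon$ or above $\max(x_G,x_B)+\varepsilon$ never occur. We set $\sigma=0$ on the former and $\sigma=1$ on the latter. Define the first and last switching points

$$s_0=\operatorname{ess\,inf}\{\sigma>0\}\ \le\ s_1=\operatorname{ess\,sup}\{\sigma<1\}.$$

The policy is a threshold exactly when $s_0=s_1$. In equilibrium,

$$\Delta(s_0)=\Delta(s_1)=0,\qquad s_1\le x_B+\varepsilon. \tag{3}$$

The equalities follow from continuity, and the inequality from $g>0$ on $(x_B,x_G)$. Since $g\ge c$ there and $|g|\le C$ everywhere, we also have, for any policy,

$$\Delta(s)=0\ \text{ and }\ [s-\varepsilon,s+\varepsilon]\subset(0,x_G)\quad\Longrightarrow\quad x_B\ge s-(1-c)\varepsilon. \tag{4}$$

In this section, constants do not depend on $\varepsilon$.

### A. The last switching point

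**Lemma 4.** *Let $\sigma:\mathbb R\to[0,1]$ equal $1$ a.e. on $(0,\infty)$, and let $q=\sigma*k$. Let $\gamma$ be continuous on $[0,1]$ with $\int_0^1\gamma>0$. Suppose that, for some $D\in[0,1)$, $\gamma$ is nonpositive and nondecreasing on $[0,D)$ and positive on $(D,1]$. Then $\int_b^1k\,\gamma(q)\,dx>0$ for all $b\in[-1,1)$.*

*Proof.* We have $q\ge K$. The claim is clear if $q>D$ on $(b,1)$. Otherwise $D>0$, and there is a last point $x_0\in(b,1)$ with $q(x_0)=D$. Put

$$y_0=K^{-1}(D),\qquad d=y_0-x_0\ge0,\qquad m=\min\{1,k(x_0)/k(y_0)\}>0.$$

Whenever $q(x)=K(y)$ with $|y|<1$, applying (SC) to $\mathbf 1_{(x-y,\infty)}-\sigma$ gives

$$q(x+t)\le K(y+t)\ \text{ for } t\ge0,\qquad q(x+t)\ge K(y+t)\ \text{ for } t\le0. \tag{5}$$

Consider $x\in(x_0,1)$ with $q(x)<1$, and let $y=K^{-1}(q(x))>y_0$. From (5) and $q\ge K$ we get $y-d\le x\le y$, and $q'(x)\le k(y)$ where the derivative exists. The ratio $k(y-d)/k(y)$ is nondecreasing in $y$, so

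$$k(x)\ge\min\{k(y),k(y-d)\}\ge m\,k(y)\ge m\,q'(x).$$

On $\{q=1\}$ we have $q'=0$ a.e. Hence $\int_{x_0}^1k\,\gamma(q)\ge m\int_D^1\gamma$.

Now consider $x\in(b,x_0)$. Put $e=0$ if $m=1$, and $e=d$ otherwise. Then $k(x)\le m\,k(x+e)$, $q(x)\ge K(x+e)$ and $K(x+e)<D$. Therefore

$$k(x)\gamma(q(x))\ge m\,k(x+e)\,\gamma(K(x+e)),$$

and $\int_b^{x_0}k\,\gamma(q)\ge m\int_0^D\gamma$. Adding the two bounds proves the claim. ∎

**Lemma 5.** *Let $\delta>0$. For small $\varepsilon$, every equilibrium with $s_1>-\varepsilon$ satisfies $L(\zeta)<\delta$, where $\zeta=z_B(\max\{s_1,0\})$.*

*Proof.* Suppose $L(\zeta)\ge\delta$. Then $r>1$, so Lemma 1(c) and (3) give $s_1+\varepsilon<x_G$ for small $\varepsilon$. For $x\ge0$ with $|x-s_1|<\varepsilon$, Lemma 1(a,b) gives

$$g(x)\ge\gamma(q(x)),\qquad\text{where }\gamma=\Gamma(\zeta,\cdot)-C\varepsilon.$$

As $\zeta\le p_B+\varepsilon$, Lemma 2(c) and compactness give $\int_0^1\gamma>0$ and $\gamma(1)>0$ for small $\varepsilon$, uniformly in the equilibrium. By Lemma 2(a), $\gamma$ first increases and then decreases, where either part may be empty. So $\gamma$ satisfies the hypotheses of Lemma 4. After the change of variable $x=s_1+\varepsilon y$, that lemma gives $\Delta(s_1)>0$, contradicting (3). ∎

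### B. Exclusion of non-threshold policies

**Lemma 6.** *If $\Gamma(0,1)<0$, then for small $\varepsilon$ every equilibrium is a threshold, and this threshold exceeds a positive constant.*

*Proof.* Since $\Gamma(0,\cdot)<0$ on $[0,1]$, the gain $g$ is negative on a fixed right neighborhood of $0$, for all profiles. So $s_0\ge c$ for small $\varepsilon$.

Suppose that there are equilibria with $s_0<s_1$ along a sequence $\varepsilon\to0$. We pass to subsequences without further mention. Put

$$s'=\inf\{s>s_0:\Delta(s)\le0\}\in[s_0,s_1],\qquad I=(s_0-\varepsilon,\,s'+\varepsilon).$$

Then $\Delta(s')=0$, and $\sigma=1$ a.e. on $(s_0,s')$. The case $s'=s_0$ is allowed.

*Step 1: the interval $I$ shrinks to a point.* We have

$$s_0-\varepsilon+c(s_1-s_0)\le z_B(s_1)\le\alpha_*+o(1).$$

The first inequality is Lemma 1(a). The second follows from Lemma 5 if $\alpha_*<p_B$, and from (3) if $\alpha_*=p_B$. So $s_0\to z$ for some $z\in(0,\alpha_*]$, and $L(z)\le0$.

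If $z=\alpha_*$, the display gives $s_1\to z$. If $z<\alpha_*$, then eventually $s'-s_0<2\varepsilon$. Indeed, otherwise $q(s_0+\varepsilon y)=K(y)$ for $|y|<1$, and $0=\Delta(s_0)\to L(z)<0$.

In both cases $I$ shrinks to $z$, its closure lies in $(0,x_G)$, and $z_G,z_B\to z$ uniformly on it. If $z<p_B$, then eventually $I\subset(0,x_B)$. If $z=p_B$, then $x_B\to z$ by Lemma 1(a).

*Step 2: a test density.* Let

$$f(x)=\int_0^1k_\varepsilon\big(x-s_0-t(s'-s_0)\big)\,dt.$$

This is a log-concave density, positive exactly on $I$. The profile $q$ is positive on $I$ and vanishes at its left end. Since

$$q(x)=(s'-s_0)f(x)+\int_{s'}^\infty\sigma(s)k_\varepsilon(x-s)\,ds,$$

(2) shows that $q/f$ is nondecreasing on $I$. Integrating $2fq'=(fq)'+f^2(q/f)'$ gives

$$2\int_Ifq'=\lim_{x\uparrow\sup I}f(x)q(x)+\int_If^2\,(q/f)'\ \ge\ 0. \tag{6}$$

Near the closure of $I$, the function $g$ is Lipschitz apart from a possible upward jump at $x_B$. We claim that

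$$\int_Ifg\,dx\ge0,\qquad\int_If\,dg\le0. \tag{7}$$

The first integral is an average of $\Delta$ over $[s_0,s']$. If $s'>s_0$, integration by parts shows that the second equals $(\Delta(s')-\Delta(s_0))/(s'-s_0)=0$.

If $s'=s_0$, there are points $t_j\downarrow s_0$ with $\Delta(t_j)\le0$. Use the same computation with $t_j$ in place of $s'$, and let $j\to\infty$. Bounded convergence gives the claim, because a jump at an endpoint of $I$ contributes a nonnegative term.

*Step 3: an energy bound.* On $(0,x_G)$ define

$$\Phi(x)=\pi_G\log\frac{v_G}{w_G}(x)-\pi_B\log\frac{v_B}{w_B}(\min\{x,x_B\}),\qquad H=qg-\Phi,$$

$$J=\frac{\pi_G\,\ell(z_G)\,w_G}{v_G^2}-\mathbf 1_{x<x_B}\,\frac{\pi_B\,\ell(z_B)\,w_B}{v_B^2}.$$

Note that $|J|\le C$. From $w_\theta'=-\ell(z_\theta)w_\theta^2/v_\theta$ we obtain

$$\Phi'=gq'+qJ,\qquad q\,dg=dH+qJ\,dx. \tag{8}$$

We claim that, for small $\varepsilon$,

$$H\ge c\,\big(q^2+\mathbf 1_{x\ge x_B}\big)\quad\text{on } I. \tag{9}$$

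First let $x<x_B$. Write $\phi(u)=\pi_G/(w_G+u)-\pi_B/(w_B+u)$. Then $H/q^2$ is the value at $u=q(x)$ of

$$\frac1{u^2}\Big(u\phi(u)-\int_0^u\phi\Big)=\int_0^1t\,\phi'(tu)\,dt.$$

The right side is continuous in $(w_G,w_B,u)$, including at $u=0$. By Step 1 it suffices to show that it is positive for $\phi=\Gamma(z,\cdot)$ and all $u\in[0,1]$. If $\phi(u)\le0$, then $\phi'>0$ on $[0,u]$ by Lemma 2(a,b). If $\phi(u)>0$, then $u>0$ by Lemma 2(c), and $\int_0^u\phi\le L(z)\le0<u\phi(u)$. Positivity holds in both cases.

Now let $x\ge x_B$, which requires $z=p_B$. The shifted policy $\sigma(\cdot+t)$ earns $\int q(y+t)g(y)\,dy$, and this is maximal at $t=0$. As $q$ is Lipschitz, we may differentiate to get $\int gq'=0$.

Put $\bar x=x_B+2\varepsilon$. By (3), $q=1$ on $[\bar x,\infty)$. Hence (8) gives $\Phi(\bar x)=\int_{s_0-\varepsilon}^{\bar x}qJ=o(1)$. With $w=\lambda_Gh(z)$ and $u=q(x)$, we obtain, uniformly in $x$,

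$$H(x)=u\,g(x)+\Phi(\bar x)-\Phi(x)+o(1)=\pi_G\Big(\frac u{w+u}+\log\frac{w+1}{w+u}\Big)+o(1)\ge\frac{\pi_G}{w+1}+o(1).$$

This proves (9).

Let $\tilde H\ge0$ be the difference of the two sides of (9). The function $f/q$ is continuous, positive and nonincreasing on $I$. By (4), $x_B>\inf I$. So near the left end of $I$ we have $\tilde H=O(q^2)$, and $(f/q)\tilde H\to0$ there. Integration by parts therefore gives $\int_I(f/q)\,d\tilde H\ge0$. Combining this with (7) and (8),

$$0\ \ge\ \int_If\,dg\ \ge\ 2c\int_Ifq'+c\,f(x_B)+\int_IfJ.$$

By (6) and $|J|\le C$, we conclude that

$$\int_IfJ\le0,\qquad 0\le\int_Ifq'\le C,\qquad f(x_B)\le C. \tag{10}$$

*Step 4: the limit.* Let $(s'-s_0)/\varepsilon\to l\in[0,\infty]$.

If $l=\infty$, the mass of $f$ on $(s_0+\varepsilon,s'-\varepsilon)$ tends to $1$. On that interval $q=1$, and $x<x_B$ by (4). Then (7) and (10) give $\Gamma(z,1)\ge0\ge\Psi(z,1)$, contradicting Lemma 2(b).

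So $l<\infty$. Put $x=s_0+\varepsilon y$ and $\hat I=(-1,1+l)$. As functions of $y$, the densities $\varepsilon f$ converge to $\hat f(y)=\int_0^1k(y-lt)\,dt$, in $L^1$ and locally uniformly on $\hat I$. The limit is log-concave and positive on $\hat I$. The rescaled profiles are uniformly Lipschitz. They converge locally uniformly to some $\hat q$, and their derivatives converge weak-$*$ in $L^\infty$.

Thus $\hat q(-1)=0$ and $\hat q/\hat f$ is nondecreasing. By (10),

$$\int\hat f\hat q'\,dy=\lim\varepsilon\int_Ifq'\,dx=0.$$

Identity (6) also holds for $(\hat f,\hat q)$, and both terms on its right side must vanish. So $\hat q=m\hat f$ on $\hat I$ for a constant $m\ge0$, and $\hat q$ vanishes at both ends of $\hat I$.

By (4), $(x_B-s_0)/\varepsilon\ge-1+c$. By (10), $\varepsilon f(x_B)\to0$, so this ratio has no limit point in $\hat I$. Hence each fixed $y\in\hat I$ eventually corresponds to some $x<x_B$. There $g\to\Gamma(z,\hat q)$ and $J\to\ell(z)\Psi(z,\hat q)$. From (7) and (10),

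$$\int\hat f\,\Gamma(z,\hat q)\ \ge\ 0\ \ge\ \int\hat f\,\Psi(z,\hat q). \tag{11}$$

Let $M=\hat q(y_M)$ be the maximum of $\hat q$ on $\hat I$. Since $\Gamma(z,0)<0$, the first inequality forces $m>0$ and $\Gamma(z,M)>0$. By Lemma 2, $\Psi(z,\cdot)$ changes sign exactly once, from negative to positive, at some $d\in(0,M)$.

Choose $y_d\in(-1,y_M)$ with $\hat q(y_d)=d$. Let $\rho>0$ be a supergradient of the concave function $\log\hat q$ at $y_d$. Then $(\rho\hat q-\hat q')\Psi(z,\hat q)\ge0$ a.e. on $(-1,y_M)$, because both factors are nonpositive before $y_d$ and nonnegative after it. So

$$\rho\int_{-1}^{y_M}\hat q\,\Psi(z,\hat q)\,dy\ \ge\ \int_0^M\Psi(z,u)\,du=M\,\Gamma(z,M)>0.$$

The mirror argument applies on $(y_M,1+l)$. As $\hat q=m\hat f$, we get $\int\hat f\,\Psi(z,\hat q)>0$, contradicting (11). ∎

### C. The equilibrium threshold

**Lemma 7.** *Let $L(0)<0$ and $0<\delta<\alpha_*$. For small $\varepsilon$, exactly one threshold $\alpha\ge\delta$ is an equilibrium, and it equals $\alpha_*+O(\varepsilon)$.*

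*Proof.* Let all users play the threshold $\alpha$, and let $\Lambda(\alpha)$ be the resulting value of $\Delta(\alpha)$. If $\alpha\ge p_B+\varepsilon$, then $x_B=p_B$. So by (3), an equilibrium threshold $\alpha\ge\delta$ must be a zero of $\Lambda$ in $[\delta,p_B+\varepsilon]$.

*There is exactly one zero.* For $|y|\le1$, put $\zeta_\theta(y)=z_\theta(\alpha+\varepsilon y)$ and $V_\theta=\lambda_\theta h(\zeta_\theta)+K(y)$. Then

$$\partial_y\zeta_\theta=\varepsilon\lambda_\theta h(\zeta_\theta)/V_\theta,\qquad\zeta_\theta(-1)=\alpha-\varepsilon.$$

Hence $\zeta_\theta$ is $C^1$ in $\alpha$, with $\zeta_\theta=\alpha+O(\varepsilon)$ and $\partial_\alpha\zeta_\theta=1+O(\varepsilon)$. With $y_B=\min\{1,(x_B-\alpha)/\varepsilon\}$, we have $\Lambda=A+E$, where

$$A=\int_{-1}^1k\Big(\frac{\pi_G}{V_G}-\frac{\pi_B}{V_B}\Big)dy,\qquad E=\int_{y_B}^1\frac{\pi_Bk}{V_B}\,dy\ge0.$$

Uniformly in $\alpha$, $A=L+O(\varepsilon)$ and $A'\to L'$.

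The bad content reaches $\alpha+\varepsilon y$ at time

$$T(y,\alpha)=\int_0^{\alpha-\varepsilon}\frac{dz}{\lambda_Bh(z)}+\varepsilon\int_{-1}^y\frac{dy'}{V_B}.$$

Here $c\le\partial_\alpha T\le C$ and $c\varepsilon\le\partial_yT\le C\varepsilon$. So $y_B$ and $E$ are Lipschitz in $\alpha$, and $y_B'\le-c/\varepsilon$ where $y_B<1$. Since $\partial_\alpha V_B<0$, we get $E'\ge(c/\varepsilon)k(y_B)$ there.

Near a zero of $\Lambda$, (4) gives $y_B\ge-1+c$. The monotone hazard rate then gives $k(y_B)\ge c(1-K(y_B))$. Therefore $E'\ge(c/\varepsilon)E$ a.e. near each zero. This includes the set where $y_B=1$, on which $E=0$.

By Lemma 2(c) and compactness, there is $C_0$ with $L'+C_0|L|>0$ on $[0,p_G]$. At a zero of $\Lambda$ we have $E=|A|$. So for small $\varepsilon$,

$$\Lambda'\ge A'+C_0E>0$$

a.e. near every zero, and there is at most one zero. There is at least one, because $\Lambda(\delta)=L(\delta)+O(\varepsilon)<0<\Lambda(p_B+\varepsilon)$. From now on $\alpha$ is this zero.

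*Location.* Since $A(\alpha)\le0$, we have $L(\alpha)\le C\varepsilon$. If $\alpha_*<p_B$, then $L'\ge c$ on $[\alpha_*,p_G]$, so $\alpha\le\alpha_*+C\varepsilon$. If $\alpha_*=p_B$, this bound is immediate.

For the lower bound, $E>0$ implies $\alpha>p_B-\varepsilon$. If instead $E=0$, then $L(\alpha)=O(\varepsilon)$. Lemma 2(c) gives $L(z)\le-c(\alpha_*-z)$ on $[0,\alpha_*]$, so $\alpha\ge\alpha_*-C\varepsilon$.

*The zero is an equilibrium.* As $L(0)<0$, we have $r<\kappa$, so $g<0$ on $[0,\alpha-\varepsilon)$.

In the window $|x-\alpha|<\varepsilon$ and for $x<x_B$, $g$ has the sign of $rv_B-v_G$. If $r\le1$, this is negative. If $r>1$, it is strictly increasing, since its derivative is

$$(r-1)q'+\ell(\alpha)\frac{w_B^2}{v_G}\big(\kappa^2-rR(\alpha,q)\big)+o(1)>0.$$

On $(x_B,x_G)$ we have $g>0$, and $x_B<x_G$ by Lemma 1(c). If $x_B>\alpha+\varepsilon$, then $E=0$ and $L(\alpha)=O(\varepsilon)$. Lemma 2(c) and compactness then give $\Gamma(\alpha-\varepsilon,1)>0$, and Lemma 1(b) gives $g>0$ on $(\alpha+\varepsilon,x_G)$.

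So $g$ changes sign once, from negative to positive. The change lies inside the window, because $\Delta(\alpha)=0$. By (SC), applied to the reflected and rescaled kernel, $\Delta\le0$ below $\alpha$ and $\Delta\ge0$ above it. ∎

To collect these results, restore $\lambda_{pu}$ and define

$$r_1=\frac{\lambda_Gh(0)+\lambda_{pu}}{\lambda_Bh(0)+\lambda_{pu}},\qquad r_2=\frac{\log\big(1+\lambda_{pu}/(\lambda_Bh(0))\big)}{\log\big(1+\lambda_{pu}/(\lambda_Gh(0))\big)}.$$

The numbers $\Gamma(0,1)$ and $L(0)$ have the signs of $r-r_1$ and $r-r_2$. By Lemma 2, $1<r_1<r_2<\kappa$.

**Theorem 3.** *Fix the parameters, a strictly saturating push, and a noise density that is positive and log-concave on $(-1,1)$ and zero elsewhere. For all sufficiently small $\varepsilon>0$, the following hold in the game with arbitrary policies.*

*i. If $r<r_1$, there is exactly one equilibrium. It is a threshold $\alpha_\varepsilon=\alpha_*+O(\varepsilon)$.*

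*ii. If $r>r_2$, there is exactly one equilibrium, in which users always access the content.*

*iii. If $r_1\le r<r_2$, there are at least two equilibria: always accessing, and a threshold $\alpha_*+O(\varepsilon)$ with $\alpha_*>0$.*

*Proof.* Case i follows from Lemmas 6 and 7.

If $r\ge r_1$ and $q\equiv1$, then $g\ge0$ by Lemmas 3 and 1(c). So always accessing is an equilibrium, and Lemma 7 gives case iii.

In case ii, Lemma 2(c) gives $L\ge L(0)>0$ everywhere. Lemma 5 with $\delta=L(0)$ then forces $s_1=-\varepsilon$. ∎

In cases i and ii, threshold behavior is a consequence of equilibrium. The limit $\alpha_*$ does not depend on the noise law. When it lies in $(0,p_B)$, it is the unique solution of

$$\Big(1+\frac{\lambda_{pu}}{\lambda_Gh(\alpha_*)}\Big)^{\pi_G}=\Big(1+\frac{\lambda_{pu}}{\lambda_Bh(\alpha_*)}\Big)^{\pi_B}.$$

For example, take the exponential push with $N=1000$, $\lambda_G=0.1$, $\lambda_B=0.025$, $\lambda_{pu}=40$, $\tau=100$ and $\pi_G=2/3$. These values are outside the range of [1, Thm. 2]. With an exact counter, the equilibrium thresholds fill the interval from $200$ to $p_B\approx918$, and there are uncountably many non-threshold equilibria. Since $r=2<r_1=28/13$, a small noise leaves only the threshold $800+O(\varepsilon)$.

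## VI. Related Works

The closest work is [1]. The push and pull model, the utility, and the observation that equilibria can form a continuum are due to its authors. We know of no later classification of the equilibria of this game. Granovetter [2] takes thresholds as given, as does the fluid model of Venkatramanan and Kumar [5].

In queueing games, Hassin and Haviv [6] found multiple threshold equilibria when customers gain from following the crowd. Debo, Parlour and Rajan [7] showed that customers who infer quality from a queue may use a policy with a hole, a non-threshold behavior related to Theorem 2. Learning by agents who do not know their place in the arrival order is studied by Guarino, Harmgart and Huck [8] and by Monzón and Rapp [9].

Selection by small private noise is the idea of global games, due to Carlsson and van Damme [10] and developed by Frankel, Morris and Pauzner [11]. The average over $u$ that defines $L$ is the Laplacian belief of Morris and Shin [12], who also use monotone likelihood ratios to treat monotone strategies under single crossing payoffs. Goldstein and Pauzner [13] exclude non-threshold equilibria in a bank run model with uniform noise. Comparing the gains at the two ends of an interval of signals, as in Step 2 of Lemma 6, follows their idea. The comparison (5) is a Neyman–Pearson type argument.

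These global game theorems concern an exogenous state and do not apply here. The law of the viewcount is itself determined by the equilibrium. The gain $g(x)$ depends on the profile at all earlier viewcounts, and it jumps at the endogenous point $x_B$. Moreover, $\Gamma$ need not be increasing in either argument. Steps 3 and 4 of Lemma 6 deal with these features.

## VII. Conclusions

For smooth, strictly saturating push dynamics, we determined all equilibria of the threshold game of [1], with no condition on the pull rate. With an exact counter, thresholds can coexist with irregular equilibria. With small, bounded, log-concave noise and prior odds outside $[r_1,r_2]$, a single threshold remains.

We have not settled uniqueness at $r=r_2$, nor listed all noisy equilibria for $r_1\le r<r_2$. Unbounded noise and sigmoid push dynamics are also left for future work.
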